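\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\set}[1]{\{#1\}}

\title{A Short Proof That Minimal Synthesis of String Functions\\
From Examples Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the search for a smallest automaton that reads pairs of input and
output letters, defines a total function on strings, and agrees with given
examples. Hamza and Kun\v{c}ak showed that the decision version is
$\NP$-complete. It is hard for one example and three states, for one example
and fixed alphabets, and for layered automata over fixed alphabets.

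We give a short, self-contained proof of all these statements. One reduction
from graph 3-colouring settles both cases with a single example, and the same
edge gadget, combined with the pigeonhole principle, settles the layered case.
The results for fixed alphabets now hold with two input letters.
\end{abstract}

\section{Introduction}

A finite list of input/output examples is compatible with many string
functions. A natural way to choose among them is to ask for the one with the
smallest automaton. Hamza and Kun\v{c}ak~\cite{HK} studied this criterion for
\emph{functional non-deterministic Mealy machines} (f-NDMMs). Such a machine
writes one letter per letter read. It may guess what to write, provided that no
input ends up with two accepted outputs.

Guessing is what makes lower bounds delicate. For an ordinary Mealy machine, two
positions of an example that have the same input letter and different output
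letters must be read from different states. An f-NDMM may read both from one
state. To rule a machine out, we have to exhibit two \emph{entire} accepted
words that conflict.

\paragraph{Complexity.}
The main result of~\cite{HK} is that the problem is $\NP$-complete, and remains
so under three different restrictions. Hardness is proved there by three
reductions from One-In-Three SAT, which use 9, 15 and 16 families of words. In
each of them, a case analysis reconstructs the transitions of an arbitrary
solution until a truth assignment can be read off.

\paragraph{Approach.}
We reduce from 3-colouring and let \emph{states be colours}. Each vertex is
represented by a word, and its colour is the state reached on that word. Two
tests per edge keep adjacent vertices in different states. It then suffices to
confine the vertices to three states, and no transition that encodes the graph
has to be reconstructed. The edge tests are borrowed from work on deterministic
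automata; Section~\ref{sec:related} gives the origin of each ingredient.

\paragraph{Contributions.} This paper provides:
\begin{itemize}
\item one reduction, with three families of tests and a separator, that proves
  both hardness results for a single example (Section~\ref{sec:one}),
\item a counting proof for layered automata that uses only the edge tests
  (Section~\ref{sec:layered}),
\item a direct proof of membership in $\NP$, in which functionality and totality
  are checked together (Section~\ref{sec:np}).
\end{itemize}
Apart from Gaussian elimination, the only result we use without proof is the
$\NP$-hardness of 3-colouring.

\section{Notation}

Alphabets are finite and non-empty. A \emph{DFA} $A$ has a finite set of states,
an initial state, a set of accepting states, and a partial transition function.
We write $|A|$ for its number of states. The \emph{residual} of a language $K$
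by a word $w$ is $\set{w' \mid ww' \in K}$. The non-empty residuals of a
non-empty regular language are the states of a DFA for it.

Let $\Sigma$ be an input alphabet and $\Gamma$ an output alphabet. For
$u \in \Sigma^j$ and $u' \in \Gamma^j$, the word
$u * u' = (u_1,u'_1)\cdots(u_j,u'_j)$ has \emph{input} $u$ and \emph{output}
$u'$. For a non-empty word $u$ and a bit $\beta$, we abbreviate
\[
  [u]_\beta \;=\; u * (0^{|u|-1}\beta).
\]
The total length of the words in a finite set $E$ is written $\|E\|$.

\section{Functional Non-Deterministic Mealy Machines}

An \emph{f-NDMM} is a DFA over $\Sigma \times \Gamma$ that never accepts two
different words with the same input. We call this property
\emph{functionality}. The \emph{domain} of the machine is the set of inputs of
its accepted words. The machine is \emph{total} if its domain is $\Sigma^*$, and
\emph{consistent} with $E \subseteq (\Sigma\times\Gamma)^*$ if it accepts every
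word of $E$.

A \emph{deterministic Mealy machine} has exactly one transition for each state
and input letter, and all its states are accepting. It is therefore a total
f-NDMM.

\begin{problem}\label{pb:total}
Given $\Sigma$, $\Gamma$, a finite set $E \subseteq (\Sigma\times\Gamma)^*$ of
examples and $n \in \mathbb{N}$, decide whether some total f-NDMM with at most
$n$ states is consistent with $E$.
\end{problem}

In the \emph{layered} variant, all words have the same length.

\begin{problem}\label{pb:layered}
Given $\Sigma$, $\Gamma$, $l \in \mathbb{N}$, a set
$E \subseteq (\Sigma\times\Gamma)^l$ and $n \in \mathbb{N}$, decide whether some
f-NDMM with domain $\Sigma^l$ and at most $n$ states is consistent with $E$.
\end{problem}

\begin{remark}
As in the reductions of~\cite{HK}, we do not count a rejecting sink. For
$|\Gamma| \ge 2$, requiring complete DFAs would raise every minimum size by
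exactly one. Indeed, one sink completes any DFA. Conversely, a complete f-NDMM
has a state that accepts nothing and can be deleted. Otherwise we could fix an
accepted suffix for each state, and two of the $|\Gamma|^{|A|} > |A|$ words with
a given input of length $|A|$ would reach the same state, violating
functionality.
\end{remark}

\subsection{Summary of the Complexity Results}

\begin{theorem}\label{th:main}
Problems~\ref{pb:total} and~\ref{pb:layered} are $\NP$-complete. They belong to
$\NP$ with $n$ written in binary. They are $\NP$-hard with $n$ written in unary
and $\Gamma = \set{0,1}$, under each restriction in Table~\ref{tab:summary}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
Problem & Restriction & In \cite{HK} & Here \\ \hline
\ref{pb:total} & $|E| = 1$ and $n = 3$
  & Theorem 1 & Theorem~\ref{th:one} \\
\ref{pb:total} & $|E| = 1$ and any fixed $\Sigma$ with $|\Sigma| \ge 2$
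  & Theorem 2 & Theorem~\ref{th:one} \\
\ref{pb:layered} (layered) & any fixed $\Sigma$ with $|\Sigma| \ge 2$
  & Theorem 3 & Theorem~\ref{th:layered}
\end{tabular}
\caption{The hardness results. In \cite{HK}, the last two are announced for
$|\Sigma| = 3$, and the examples in their proofs use four and five input letters
respectively.}
\label{tab:summary}
\end{table}

\section{Preliminaries for the NP-Hardness Proofs}

Both reductions start from the following problem, which is
$\NP$-complete~\cite{GJS}.

\begin{problem}[3-Colouring]
Given a simple graph $G = (V,D)$, decide whether some map
$\chi : V \to \set{0,1,2}$ gives different values to the two ends of every edge.
\end{problem}

We may assume that $G$ has at least one edge and no isolated vertex. We orient
each edge arbitrarily. Suppose that non-empty input words $x_v$ and $y_e$ have
been chosen for all $v \in V$ and $e \in D$. The \emph{edge tests} are the words
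\[
  [x_s y_e]_0 \quad\text{and}\quad [x_t y_e]_1
  \qquad\text{for } e = (s,t) \in D .
\]

\begin{lemma}\label{lem:edge}
Let $A$ be an f-NDMM that accepts the edge tests, and let $\varphi(v)$ be the
state it reaches on $[x_v]_0$. Then $\varphi(s) \ne \varphi(t)$ for every edge
$e = (s,t)$.
\end{lemma}

\begin{proof}
The state $\varphi(v)$ exists because $[x_v]_0$ is a prefix of a test. If
$\varphi(s) = \varphi(t)$, then $A$ accepts $[x_s y_e]_1$ as well as
$[x_s y_e]_0$, contradicting functionality.
\end{proof}

The next lemma packs any list of tests into one example. It also arranges the
states along a path, which we will use to single out three of them.

\begin{lemma}\label{lem:path}
Let $a \in \Sigma$, $n \ge 1$, $z = (a,0)$ and $r = z^{n-1}(a,1)$. Suppose that
an f-NDMM $A$ with at most $n$ states accepts
\[
  w \;=\; r\, r\; w_1\, r\; w_2\, r \cdots w_m\, r .
\]
Then:
\begin{enumerate}
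\item the $z$-transitions of $A$ form a simple path
  $q_0 \to q_1 \to \dots \to q_{n-1}$ that starts at the initial state and
  contains every state, and
\item $A$ accepts each of $w_1,\dots,w_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $0 \le i < n$, let $q_i$ be the state reached on $z^i$. Suppose that
some $q_i$ lies on a cycle labelled $z^p$, with $p \ge 1$. The second $r$ of $w$
has $n$ letters, so the run goes round a cycle while reading it, say of length
$p' \ge 1$. Insert into the run either $p'$ turns of the first cycle or $p$
turns of the second. The two accepted words have the same input, namely
$a^{pp'}$ followed by the input of $w$. But the first output $1$ is at position
$n + pp'$ in one and at position $n$ in the other. This contradicts
functionality.

So no $q_i$ lies on a cycle of $z$-transitions. Hence the $q_i$ are distinct,
and they are all the states of $A$. There is no $z$-transition from $q_{n-1}$,
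since it would close such a cycle.

(2) By (1), the word $r$ can be read only from $q_0$. It leads back to $q_0$,
because $w$ begins with $rr$. Each $w_j$ stands between two copies of $r$, so it
leads from $q_0$ to $q_0$. Finally, $q_0$ is accepting because $w$ ends with
$r$.
\end{proof}

\section{NP-Hardness with One Input/Output Example}
\label{sec:one}

We name each vertex and edge by a distance along the path together with a
letter. Varying only the letter keeps the number of states fixed, and varying
only the distance keeps the alphabet fixed.

\begin{theorem}\label{th:one}
Problem~\ref{pb:total} is $\NP$-hard for $\Gamma = \set{0,1}$ and $|E| = 1$,
both when $n = 3$ and when $\Sigma$ is any fixed alphabet with at least two
letters.
\end{theorem}

\begin{proof}
Given $G = (V,D)$, let $N = |V| + |D| + 1$. For the first claim, take $k = 1$
and an alphabet $\Sigma$ of $N+1$ letters. For the second, take $k = N$. In both
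cases, set $n = 3k$, fix $a \in \Sigma$, and call the words
\[
  a^{3i}\sigma \qquad (0 \le i < k,\ \ \sigma \in \Sigma \setminus \set{a})
\]
\emph{names}. There are at least $N$ of them. Reserve one name $h$ with
$i = k-1$, so that $h$ begins with $a^{n-3}$. Among the others, choose pairwise
distinct names $x_v$ and $y_e$ for the vertices and edges. Let $w_1,\dots,w_m$
be the following tests:
\begin{itemize}
\item $[x_s y_e]_0$ and $[x_t y_e]_1$ for $e = (s,t) \in D$,
\item $[x_v h]_0$ for $v \in V$.
\end{itemize}
The only example is the word $w$ of Lemma~\ref{lem:path}, of length $O(nN)$. We
show that $G$ is 3-colourable if and only if some total f-NDMM with at most $n$
states accepts $w$.

$(\Rightarrow)$ Let $\chi$ be a 3-colouring. We define a deterministic Mealy
machine with states $0,\dots,n-1$ and initial state $0$. On input $a$, it adds
$1$ to the state modulo $n$, writing $1$ when it returns to $0$ and writing $0$
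otherwise. On input $\sigma \ne a$ in state $3i + c$, where $c \in \set{0,1,2}$,
it acts as follows.
\begin{center}
\begin{tabular}{l|l|l}
The name $a^{3i}\sigma$ is & Output & Next state \\ \hline
$x_v$ & $0$ & $\chi(v)$ \\
$y_e$, with $e = (s,t)$ & $1$ if $c = \chi(t)$, else $0$ & $0$ \\
$h$, or unused & $0$ & $0$
\end{tabular}
\end{center}
When a name $a^{3i}\sigma$ is read from a state $c \le 2$, its $a$'s write zeros
and lead to $3i + c \le n-1$, where the row of that name applies. Thus $x_v$
leads from $0$ to $\chi(v)$, and from there $y_e$ or $h$ leads back to $0$. The
outputs are those of the tests, because $\chi(s) \ne \chi(t)$ for each edge
$(s,t)$. So every test labels a loop at $0$. The same is true of $r$, and hence
$w$ is accepted.

$(\Leftarrow)$ Let $A$ be an f-NDMM with at most $n$ states that accepts $w$. By
Lemma~\ref{lem:path}(2), it accepts every test. The test $[x_v h]_0$ shows that
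$z^{n-3}$ can be read from the state $\varphi(v)$ reached on $[x_v]_0$. By
Lemma~\ref{lem:path}(1), this forces $\varphi(v) \in \set{q_0,q_1,q_2}$. By
Lemma~\ref{lem:edge}, $\varphi$ is a 3-colouring.
\end{proof}

\section{NP-Hardness for Layered Automata}
\label{sec:layered}

Here the edge tests suffice. We put $L$ padding letters between the vertex and
the edge, and allow fewer than $4L$ states. Some layer then has at most three
states.

\begin{theorem}\label{th:layered}
Problem~\ref{pb:layered} is $\NP$-hard for $\Gamma = \set{0,1}$ and any fixed
alphabet $\Sigma$ with at least two letters.
\end{theorem}

\begin{proof}
Given $G = (V,D)$, let $k$ be least such that $|\Sigma|^k \ge |V| + |D|$. Choose
distinct words $x_v, y_e \in \Sigma^k$ for the vertices and edges, and fix
$a \in \Sigma$. Set $L = 4|\Sigma|^k$, $l = 2k + L$ and $n = 4L - 1$. These
numbers are $O(|V| + |D|)$. The examples are
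\[
  [x_s a^L y_e]_0 \quad\text{and}\quad [x_t a^L y_e]_1
  \qquad\text{for } e = (s,t) \in D .
\]
We show that $G$ is 3-colourable if and only if this instance has a solution.

$(\Rightarrow)$ Let $\chi$ be a 3-colouring. Our machine reads its input
deterministically, in three phases. We count the states from which the letters
of each phase are read.
\begin{itemize}
\item It stores the first $k$ letters as they arrive, using fewer than
  $|\Sigma|^k$ states. On the last of them it keeps only a colour $c$, which is
  $\chi(v)$ if they spell some $x_v$, and $0$ otherwise.
\item It counts off $L$ letters while remembering $c$, using $3L$ states.
\item Still remembering $c$, it stores the last $k$ letters as they arrive,
  using fewer than $3|\Sigma|^k$ states. On the last of them it enters its only
  accepting state, which has no outgoing transition.
\end{itemize}
Every output is $0$, except that the last output is $1$ if the last $k$ letters
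spell $y_e$ for an edge $e = (s,t)$ with $\chi(t) = c$. This f-NDMM has domain
$\Sigma^l$ and accepts the examples. Including the accepting state, it has fewer
than $3L + 4|\Sigma|^k = 4L$ states.

$(\Leftarrow)$ Let $A$ be a solution. For $0 \le j < L$, let $Q_j$ be the set of
states reached on the words $[x_v a^j]_0$ with $v \in V$. These sets are
pairwise disjoint: a state in $Q_j \cap Q_{j'}$ would let us splice two examples
into an accepted word of length $l + j - j'$, so $j = j'$. Since $|A| < 4L$,
some $Q_j$ has at most three elements. Lemma~\ref{lem:edge}, applied to the
words $x_v a^j$ and $a^{L-j} y_e$, gives a 3-colouring.
\end{proof}

\section{Solving the Problems in NP}
\label{sec:np}

We need a polynomial bound on the size of a smallest solution, and a way to
check a guessed one. Let $U$ be the required domain, $\Sigma^*$ or $\Sigma^l$,
and let $B$ be the obvious DFA for $U$, with $1$ or $l+1$ states. In
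Problem~\ref{pb:layered} we may assume that $E \ne \emptyset$, and hence that
$l \le \|E\|$: for empty $E$ the answer is yes exactly when $n > l$.

\begin{lemma}\label{lem:size}
If no two examples have the same input, then some f-NDMM with domain $U$ and at
most $2\|E\| + 1 + |B|$ states is consistent with $E$.
\end{lemma}

\begin{proof}
Fix a letter $0 \in \Gamma$. The language $Z = \set{u * 0^{|u|} \mid u \in U}$
has $|B|$ non-empty residuals. Obtain $K$ from $Z$ by putting each example in
place of the word with the same input. The words on which $K$ and $Z$ differ
have at most $2\|E\| + 1$ prefixes in all. By any other word, $K$ and $Z$ have
the same residual. So the DFA of non-empty residuals of $K$ is as required.
\end{proof}

\begin{lemma}\label{lem:check}
Whether a DFA $A$ over $\Sigma \times \Gamma$ is an f-NDMM with domain $U$ can
be decided in time polynomial in $|A|$, $|B|$, $|\Sigma|$ and $|\Gamma|$.
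\end{lemma}

\begin{proof}
The condition says that, for every input $u$, the automata $A$ and $B$ have the
same number of accepting runs with input $u$. We test this by the method of
Sch\"utzenberger and Tzeng~\cite{Sch,Tzeng}.

Take the disjoint union of $A$ and $B$, with $d$ states. Let $M_\sigma(p,q)$
count its transitions from $p$ to $q$ with input $\sigma$, and let $M_u$ be the
product of these matrices along $u$. Let the row vector $\alpha$ be $1$ at the
initial state of $A$, $-1$ at that of $B$, and $0$ elsewhere. Let $\eta$ be the
indicator column of the accepting states. The condition becomes
$\alpha M_u \eta = 0$ for all $u$, and it suffices to check it on a basis of the
span of the vectors $\alpha M_u$.

To find a basis, start with the list $(\alpha)$. While some $\xi M_\sigma$, with
$\xi$ in the list, lies outside the span of the list, append it. The final span
contains $\alpha$ and is closed under every $M_\sigma$, so it contains every
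$\alpha M_u$. The list has at most $d$ vectors. Each is some $\alpha M_u$ with
$|u| < d$, and so has integer entries of absolute value at most $|\Gamma|^d$.
Gaussian elimination therefore performs all the steps in polynomial time.
\end{proof}

\begin{theorem}\label{th:np}
Problems~\ref{pb:total} and~\ref{pb:layered} belong to $\NP$, with $n$ written
in binary.
\end{theorem}

\begin{proof}
Reject if two examples have the same input. Otherwise, by Lemma~\ref{lem:size},
it suffices to guess a DFA with at most $\min(n,\, 2\|E\| + 1 + |B|)$ states.
Run it on the examples and apply Lemma~\ref{lem:check}.
\end{proof}

Both reductions produce a polynomially bounded $n$, which can thus be written in
unary. Theorems~\ref{th:one}, \ref{th:layered} and~\ref{th:np} together prove
Theorem~\ref{th:main}.

The statements of~\cite{HK} about \emph{finding} a smallest machine follow as
well. That task is at least as hard as the decision problem. It is solved by
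applying the guess-and-check procedure above to the polynomially many sizes in
increasing order, which takes polynomial time with an $\NP$ oracle.

\section{Related Work}
\label{sec:related}

The problems are due to Hamza and Kun\v{c}ak~\cite{HK}, as is
Theorem~\ref{th:main} apart from the size of the input alphabet. We keep their
idea of opening the example with $rr$ and pumping two cycles against each other.
Our Lemma~\ref{lem:path} is a weaker substitute for their Lemmas~1 and~2. They
determine all transitions with input $a$ and all accepting states, whereas we
only need the $(a,0)$-transitions, for which one pumping argument is enough. For
membership in $\NP$, they complete a prefix tree, obtaining a sharper size bound
than Lemma~\ref{lem:size}, and invoke separate algorithms for unambiguity and
for universality of unambiguous automata~\cite{SH}.

Gold~\cite{Gold} proved hardness for deterministic Mealy machines. Lingg,
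de~Oliveira Oliveira and Wolf~\cite{LOW} adapted his reduction from
satisfiability to DFAs with positive and negative examples over two letters.
Spending all the states on one $a$-cycle, and addressing them by words $a^i b$,
are devices from this line of work.

The edge tests come from colouring reductions for DFAs. They appear in the
reduction of Zhang~\cite{Zhang}, as presented by Dumitru, Yoshinaka and
Shinohara~\cite[Section~3]{DYS}. The padding in Section~\ref{sec:layered} adapts
to f-NDMMs the construction of~\cite[Section~4]{DYS}. Earlier hardness results
for acyclic automata and decision diagrams include~\cite{SHS,KM}.

The closest recent result is~\cite[Theorem~5]{DYS}, which gives hardness for
deterministic Mealy machines with one binary example. Its proof combines binary
codes with padding chains of two different lengths, and counts disjoint chains.
It tells states apart by the outputs that follow them, so it does not apply as
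it stands to f-NDMMs. Our proof of Theorem~\ref{th:one} also yields that
statement on Mealy machines, without the codes or the counting of chains: the
machine built in $(\Rightarrow)$ is deterministic, and $(\Leftarrow)$ holds for
every f-NDMM.

\section{Conclusions}

All three hardness results follow from one observation: functionality sends
adjacent vertices to different states. With a single example, a path through all
the states leaves only three of them available to the vertices. In a layered
automaton, a narrow layer does the same. Our argument needs a second input
letter, and does not address the case $|\Sigma| = 1$ left open in~\cite{HK}.

\begin{thebibliography}{99}

\bibitem{DYS}
R.~C. Dumitru, R.~Yoshinaka and A.~Shinohara.
Learning deterministic finite-state machines from the prefixes of a single
string is NP-complete. arXiv:2601.12621, 2026.

\bibitem{GJS}
M.~R. Garey, D.~S. Johnson and L.~Stockmeyer.
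Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science} 1(3):237--267, 1976.

\bibitem{Gold}
E.~M. Gold.
Complexity of automaton identification from given data.
\emph{Information and Control} 37(3):302--320, 1978.

\bibitem{HK}
J.~Hamza and V.~Kun\v{c}ak.
Minimal synthesis of string to string functions from examples.
arXiv:1710.09208, 2017.

\bibitem{KM}
J.~T. Kristensen and P.~B. Miltersen.
Finding small OBDDs for incompletely specified truth tables is hard.
ECCC Report TR06-004, 2006.

\bibitem{LOW}
J.~Lingg, M.~de~Oliveira Oliveira and P.~Wolf.
Learning from positive and negative examples: New proof for binary alphabets.
\emph{Information Processing Letters} 183:106427, 2024.

\bibitem{Sch}
M.-P. Sch\"utzenberger.
On the definition of a family of automata.
\emph{Information and Control} 4:245--270, 1961.

\bibitem{SHS}
S.~Shimozono, K.~Hirata and A.~Shinohara.
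On the hardness of approximating the minimum consistent acyclic DFA and decision
diagram. \emph{Information Processing Letters} 66(4):165--170, 1998.

\bibitem{SH}
R.~E. Stearns and H.~B. Hunt III.
On the equivalence and containment problems for unambiguous regular expressions,
regular grammars and finite automata.
\emph{SIAM Journal on Computing} 14(3):598--611, 1985.

\bibitem{Tzeng}
W.-G. Tzeng.
A polynomial-time algorithm for the equivalence of probabilistic automata.
\emph{SIAM Journal on Computing} 21(2):216--227, 1992.

\bibitem{Zhang}
C.~Zhang.
Minimal consistent DFA from sample strings.
\emph{Acta Informatica} 57:657--670, 2020.

\end{thebibliography}

\end{document}
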